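# Minimax Regret of Continuous-Time Online Optimization for Multi-Agent Systems with Nonconvex Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers continuous-time online optimization for agents whose output sets are finite unions of convex zones. An agent steers its output freely within a zone and pays a fixed fee to jump. Controllers may randomize, and the costs are fixed in advance. For every compact convex class of costs that are convex and Lipschitz on each zone, we determine the minimax expected regret, fees included, up to polylogarithmic terms and factors. It is given by a static index that involves only two cost functions at a time. For polytopic zones and linear costs, the regret is bounded if every edge of the convex hull of the output set contains a segment of that set, and it is $\Theta(\sqrt T)$ otherwise. The same dichotomy holds for a speed-limited agent that travels in a connected union of polytopes without jumping. Intermediate exponents, such as $1/3$, also occur. An event-triggered scheme extends the upper bounds to networks with time-varying coupled constraints, where the fit is measured on expected constraint values.

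## I. INTRODUCTION

In online optimization, decisions are made while the costs are still being revealed. Performance is measured by regret, the excess cost over the best fixed decision in hindsight, and by fit, the accumulated constraint violation. For convex problems in discrete time, gradient descent has regret $\mathcal O(\sqrt T)$ [1]. In continuous time a controller can react to the current cost, and the regret can be bounded independently of $T$ [2], [3].

Distributed problems with time-varying coupled constraints were studied in discrete time in [4]. Yu, Li, Li and Xie [5], [6] brought the continuous-time advantage to networks of heterogeneous linear agents. Their saddle-point controller has constant regret and $\mathcal O(\sqrt T)$ fit, also under event-triggered communication. It requires every output set to be convex.

Many physical agents violate this requirement. A generator is either off or above its minimum load, and it pays to start. A robot must go around obstacles. For such problems, the available general guarantees are of order $\sqrt T$ at best. This is the rate for finitely many decisions with switching fees [7]–[9], for convex problems with a fee per change of decision [10], and for nonconvex Lipschitz costs [11]. Binary decisions were treated by randomized rounding in [12], and discrete-time online control was recently related to learning with switching costs in [13]. These results do not say whether constant regret can survive the loss of convexity, or what determines the optimal rate for a given agent.

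We answer both questions for unions of convex zones, with randomized controllers and data fixed in advance. The contributions are the following.

- For an arbitrary compact convex class of zone-wise convex Lipschitz costs, we define an explicit index $\Gamma(T)$. With no limit on the speed inside a zone, the minimax regret lies between $\Gamma(T)$ and $\mathcal O((1+\Gamma(T))\ln^4T)$ (Theorem 1). Thus tossing a coin between two suitable costs is nearly the worst environment for every such agent.
- For polytopic zones and linear costs, constant regret is possible if and only if each edge of the convex hull contains a segment of the output set. Otherwise the rate is $\Theta(\sqrt T)$ (Theorem 2). For a fixed cost plus a time-varying linear term, growth of order $\nu$ at ties between zones gives the exponent $1/(1+\nu)$ (Theorem 3). Bounded speed suffices for these upper bounds.
- Under coupled constraints, an event-triggered scheme loses only a factor of three over the local regret bounds (Theorem 4). With linear costs, affine constraints and the edge condition, it has constant regret and $\mathcal O(\ln T)$ fit for the expected constraint values.

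The mechanism is that the cost oscillations which force a controller to change zones also let it beat fixed decisions through small movements. This gain can pay the fees. The construction uses continuous-time exponential weights [3], their realization by pairwise imitation [14], and the play and stop operators of hysteresis theory [15]. Its division into slow and fast actions resembles mid-ranging control [16]. The exponentially growing multipliers in Theorem 4 follow an idea of Sinha and Vaze [17].

Section II collects preliminaries. Section III states the problem and a duality lemma. Section IV contains the controllers and the main results, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The Euclidean norm is $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $[\cdot]_+$ is the componentwise positive part. For a closed convex set $\mathcal S$, let $P_{\mathcal S}$ be the Euclidean projection and
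$$\Pi_{\mathcal S}[x,v]:=\lim_{\xi\to0^+}\frac{P_{\mathcal S}(x+\xi v)-x}{\xi}.$$
A segment always has positive length. An edge of a polytope is a one-dimensional face.

### B. Graph Theory

The $N$ agents are the nodes of a graph $\mathcal G$, and neighbors exchange messages without delay. If $\mathcal G$ is undirected and connected, all agents can learn the sum of their local vectors with $\mathcal O(N)$ messages along a spanning tree.

### C. Projected Integrators

Let $D$ be a scalar function with $D(0)=0$ and $|\dot D|\le1$, and let $W>0$. The equation $\dot e=\Pi_{[-W,W]}[e,\dot D]$ with $e(0)=0$ has a unique Lipschitz solution, which depends causally on $D$ [15]. The overflow $P:=D-e$ changes only when $|e|=W$, and then in the direction of $e$. Hence, almost everywhere,
$$|\dot e|\le1,\qquad|\dot P|\le1,\qquad e\dot D=\frac{d}{dt}\frac{e^2}{2}+W|\dot P|.\tag{1}$$
Replacing $D$ by $-D$ changes the signs of $e$ and $P$.

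## III. PROBLEM FORMULATION

Agent $i$ has the dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^{p_i},$$
with $\operatorname{rank}(C_iB_i)=p_i$, as in [5]. The input $u_i=(C_iB_i)^\dagger(v_i-C_iA_ix_i)$ gives $\dot y_i=v_i$, so we work directly with outputs.

The agent has $m_i$ modes. In mode $\sigma$ its output must lie in a *zone* $\mathcal Y_{i,\sigma}$, and its output set is $\mathcal Y_i:=\bigcup_\sigma\mathcal Y_{i,\sigma}$. Its operating point $z_i=(\sigma_i,y_i)$ belongs to
$$\mathcal Z_i:=\{(\sigma,y):y\in\mathcal Y_{i,\sigma}\}.$$
A *reset* moves $z_i$ instantly to any point of $\mathcal Z_i$ and costs a fee $\kappa>0$. Between resets, the mode is constant and the output is absolutely continuous. Let $n_i(T)$ be the number of resets in $[0,T]$.

Agent $i$ has a private cost $f_i(t,\cdot):\mathcal Z_i\to\mathbb R$ and constraint function $g_i(t,\cdot):\mathcal Z_i\to\mathbb R^q$. They are measurable in $t$ and fixed in advance. At time $t$ the agent knows them up to and including $t$, and it may use random draws. Let $z^*$ minimize the total cost among fixed points satisfying $\sum_ig_i(t,z_i^*)\le\mathbf0$ for all $t$. Regret and fit are
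$$\mathcal R^T:=\sum_{i=1}^N\mathbb E\Big[\int_0^T\big(f_i(t,z_i(t))-f_i(t,z_i^*)\big)dt+\kappa\,n_i(T)\Big],$$
$$\mathcal F^T:=\Big\|\Big[\int_0^T\sum_{i=1}^N\mathbb E\,g_i(t,z_i(t))\,dt\Big]_+\Big\|.$$

**Assumption 1.** The zones are nonempty, compact and convex. The set $\mathcal Y_i$ contains the origin and has diameter at most $1$. Each $f_i(t,\cdot)$ belongs to a known convex class $\mathcal C_i$ that is compact in the uniform norm. Every $f\in\mathcal C_i$ is convex and $1$-Lipschitz on each zone and satisfies $\max f-\min f\le1$.

The numerical bounds only fix the origin and the units. Until Section IV-D we consider one agent without constraint functions and omit the index $i$. Its *minimax regret* $\mathcal R_*(T)$ is the infimum over controllers of the supremum of $\mathcal R^T$ over initial points and cost paths in $\mathcal C$.

A cost path on a shorter interval can be continued by its own time average. The best fixed point is then optimal at every later instant, so the regret cannot decrease. Consequently, lower bounds extend to longer horizons, and a controller's upper bound holds on shorter ones.

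**Remark 1.** Randomization is necessary. Let the costs be $c^\top y$ with $\|c\|\le1$, and let $\bar y\in\operatorname{conv}\mathcal Y$ be at distance $d>0$ from $\mathcal Y$. Against a deterministic controller, choose every $\kappa/2$ time units a unit vector $c$ with $c^\top(y-\bar y)\ge d$ on the current zone. With or without a reset, the agent loses at least $d\kappa/2$ against $\bar y$ in that period. Some point of $\mathcal Y$ is at least as good as $\bar y$ in hindsight, so the regret is linear.

For a function $f$ on $\mathcal Z$, write
$$M_\sigma(f):=\min_{y\in\mathcal Y_\sigma}f(\sigma,y),\qquad M(f):=\min_\sigma M_\sigma(f).$$
Both are concave in $f$.

**Definition 1.** A *test pair* is a pair $(f,h)$ with $f+h,\ f-h\in\mathcal C$. For such a pair and $w\in[0,1]$, let
$$G(w):=M(f)-\tfrac12\big(M(f+wh)+M(f-wh)\big),$$
$$H:=M(f)-\min_\sigma\tfrac12\big(M_\sigma(f+h)+M_\sigma(f-h)\big).$$
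The *regret index* is
$$\Gamma(T):=\sup\ nL\Big[G\Big(\frac1{2\sqrt n}\Big)-\max\Big\{H,\ G(1)-\frac{\kappa}{2L}\Big\}\Big],\tag{2}$$
where the supremum is over test pairs, integers $n\ge1$ and reals $L>0$ with $nL\le T$.

To interpret these quantities, let a fair coin select the cost $f+h$ or $f-h$. Then $G(w)$ is the value of a hint that is correct with probability $(1+w)/2$. The number $H$ is the value of seeing the coin exactly, but only after choosing the mode. The function $G$ is convex and nondecreasing, with $G(0)=0$ and $0\le H\le G(1)\le1$. Taking $h=0$ shows that $\Gamma(T)\ge0$.

The controllers are assembled from the following objects.

**Definition 2.** A *$(w,\lambda,\chi)$-slider* for $(a,b)\in\mathcal Z^2$ is a finitely supported random pair $(z_+,z_-)$ of points $z_\pm=(\sigma_\pm,y_\pm)\in\mathcal Z$ such that $\Pr(\sigma_+\ne\sigma_-)\le\chi$ and
$$\mathbb Ef(z_\pm)\le\ell_\pm(f)+\lambda\quad\text{for all }f\in\mathcal C,$$
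where $\ell_\pm(f):=\frac{1\pm w}2f(a)+\frac{1\mp w}2f(b)$.

A slider is operated at a *setting* $\omega\in[-1,1]$. Draw $(z_+,z_-)$ and an independent threshold $\tau$, uniform on $[-1,1]$. If $\sigma_+=\sigma_-$, use this mode and the output $\frac{1+\omega}2y_++\frac{1-\omega}2y_-$. Otherwise use $z_+$ when $\omega>\tau$ and $z_-$ when $\omega\le\tau$. By convexity on each zone, the resulting point $z$ satisfies
$$\mathbb Ef(z)\le\frac{f(a)+f(b)}2+\frac{w\omega}2\big(f(a)-f(b)\big)+\lambda.\tag{3}$$

**Lemma 1.** Let Assumption 1 hold, and let $0<w\le1/3$ and $a,b\in\mathcal Z$.

1. Suppose that $\chi>0$ and $G(3w)-\max\{H,G(1)-\rho\}<\lambda+\rho\chi$ for all test pairs and all $\rho\ge0$. Then $(a,b)$ has a $(w,\lambda,\chi)$-slider.
2. Suppose that $G(3w)-H<\lambda$ for all test pairs. Then $(a,b)$ has a $(w,\lambda,0)$-slider.

*Proof.* For $f_1,f_2\in\mathcal C$ and a probability vector $(\theta_1,\theta_2,\theta_3)$, put
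$$\begin{aligned}\Phi:={}&\theta_1\big(f_1(z_+)-\ell_+(f_1)-\lambda\big)+\theta_2\big(f_2(z_-)-\ell_-(f_2)-\lambda\big)\\&+\theta_3\big(\mathbf 1\{\sigma_+\ne\sigma_-\}-\chi\big).\end{aligned}$$
The expectation $\mathbb E\Phi$ is affine in the finitely supported law of $(z_+,z_-)$. It is affine and continuous in $(\theta_1f_1,\theta_2f_2,\theta_1,\theta_2,\theta_3)$, which ranges over a compact convex set. For such a function, the infimum over laws and the maximum over the compact set can be interchanged [18]. It therefore suffices to find, for each choice of weights and costs, one pair $(z_+,z_-)$ with $\Phi<0$.

If $\theta_3=1$, take $z_+=z_-$. Otherwise divide $\Phi$ by $\theta_1+\theta_2$, so that the weights become $(\theta,1-\theta,\rho)$. By symmetry we may assume $\theta\le1/2$. Define
$$f:=\theta f_1+(1-\theta)f_2,\qquad h:=\theta(f_1-f_2).$$
Then $f-h=f_2$ and $f+h=2\theta f_1+(1-2\theta)f_2$, so $(f,h)$ is a test pair. Concavity gives
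$$\theta M_\sigma(f_1)+(1-\theta)M_\sigma(f_2)\le\tfrac12\big(M_\sigma(f+h)+M_\sigma(f-h)\big),$$
and the same inequality holds for $M$. Choosing either the best pair within one mode or two global minimizers, we obtain a pair with
$$\theta f_1(z_+)+(1-\theta)f_2(z_-)+\rho\mathbf 1\{\sigma_+\ne\sigma_-\}\le M(f)-\max\{H,G(1)-\rho\}.\tag{4}$$

Next, let $\alpha:=\frac12+w(\theta-\frac12)\in[\frac13,\frac12]$, $t_1:=w(1-\theta)/\alpha$ and $t_2:=w(1-\theta)/(1-\alpha)$. Expanding both sides verifies the equality in
$$\begin{aligned}\theta\ell_+(f_1)+(1-\theta)\ell_-(f_2)&=\alpha(f+t_1h)(a)+(1-\alpha)(f-t_2h)(b)\\&\ge M(f)-G(3w).\end{aligned}\tag{5}$$
For the inequality, note that $t_1,t_2\le3w$ and $\alpha t_1=(1-\alpha)t_2$, and that the concave function $t\mapsto M(f+th)$ lies above its chord on $[-3w,3w]$.

Subtracting (5) from (4) and using the hypothesis gives $\Phi<0$. This proves part 1. For part 2, allow only pairs with $\sigma_+=\sigma_-$ and set $\theta_3=0$. The right side of (4) then becomes $M(f)-H$. ∎

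## IV. MAIN RESULTS

### A. The Local Controller

Fix a finite set $Q\subset\mathcal Z$ and a gain $\eta>0$. For $a,b\in Q$ and $j\ge0$, put $W_j:=2^{-j}$ and run
$$\begin{aligned}\dot D_{ab}&=f(t,a)-f(t,b),\\ \dot e^j_{ab}&=\Pi_{[-W_j,W_j]}[e^j_{ab},\dot D_{ab}],\qquad P^j_{ab}:=D_{ab}-e^j_{ab},\\ \dot\pi_a&=-\eta\,\pi_a\sum_{b\in Q}\pi_b\dot P^0_{ab}.\end{aligned}\tag{6}$$
Initially $D=e^j=0$ and $\pi$ is uniform. Only finitely many levels $j$ will be used. Since $P^0_{ab}=-P^0_{ba}$, the vector $\pi(t)$ remains a positive probability vector. All signals in (6) are deterministic.

The controller also runs two independent Markov chains on $Q$. Each starts uniformly and jumps from $a$ to $b$ at rate $\eta\pi_b[\dot P^0_{ab}]_+$. While the chains are at $(a,b)$, the agent operates a slider for $(a,b)$. All sliders and thresholds are drawn at time zero, independently of the chains. The agent resets at time zero, at each jump of a chain, and whenever the active slider changes its mode.

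For a family of signals $\psi_{ab}$, write
$$\langle\psi\rangle:=\int_0^T\sum_{a,b}\pi_a\pi_b\psi_{ab}\,dt,\qquad S_j:=\langle|\dot P^j|\rangle\le T.$$

**Lemma 2.** Under Assumption 1, each chain has law $\pi(t)$, and the expected total number of jumps of the two chains is $\eta S_0$. For every $a\in Q$ and $j\ge0$,
$$\int_0^T\Big(\sum_b\pi_bf(t,b)-f(t,a)\Big)dt\le\frac{\ln|Q|}{\eta}+1+\eta S_0,\tag{7}$$
$$\langle e^j\dot D\rangle\ge W_jS_j-W_j^2\eta S_0.\tag{8}$$

*Proof.* Since $[\dot P^0_{ba}]_+-[\dot P^0_{ab}]_+=-\dot P^0_{ab}$, the vector $\pi$ solves the forward equation of the chain. Each chain makes $\eta\langle[\dot P^0]_+\rangle=\eta S_0/2$ jumps in expectation.

By (6), $\int_0^T\|\dot\pi\|_1dt\le\eta S_0$. The left side of (7) equals
$$-\int_0^T\sum_b\pi_b(\dot P^0_{ab}+\dot e^0_{ab})dt=\frac1\eta\ln\frac{\pi_a(T)}{\pi_a(0)}-\int_0^T\sum_b\pi_b\dot e^0_{ab}dt.$$
Integrating the last term by parts and using $|e^0_{ab}|\le1$ proves (7).

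The products $\pi_a\pi_b$ have total variation at most $2\eta S_0$, summed over all pairs. Multiply the identity in (1) by $\pi_a\pi_b$, sum, and integrate by parts. The boundary term is nonnegative and $(e^j_{ab})^2/2\le W_j^2/2$, which gives (8). ∎

The fees and the last term of (7) are proportional to $\eta S_0$. In contrast, (8) offers a gain proportional to $S_0$. A small $\eta$ therefore lets the gain cover both losses.

**Lemma 3.** Let Assumption 1 hold, and suppose that every pair in $Q^2$ has a $(w,\lambda,0)$-slider, where $0<w\le1$. Use the settings $\omega_{ab}=-e^0_{ab}$ and the gain $\eta=w/(4+2\kappa)$. Then $\|\dot y\|\le1/2$ between resets, and the expected regret against any point of $Q$, fees included, is at most
$$\frac{(4+2\kappa)\ln|Q|}{w}+\lambda T+1+\kappa.\tag{9}$$

*Proof.* The speed is at most $|\dot\omega_{ab}|\,\|y_+-y_-\|/2\le1/2$. The sliders never change mode, so the expected fees are at most $\kappa(1+\eta S_0)$. By (3) and (7), the regret is at most
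$$\frac{\ln|Q|}\eta+1+\eta S_0-\frac w2\langle e^0\dot D\rangle+\lambda T+\kappa(1+\eta S_0).$$
After applying (8), the coefficient of $S_0$ is at most $\eta(2+\kappa)-w/2=0$. ∎

To compete with all of $\mathcal Z$, we take for $Q$ the union of a $1/T$-net of each zone. For $T\ge1$ this can be done with
$$|Q|\le m(3T)^p,\tag{10}$$
and it adds at most $1$ to the regret.

### B. The Minimax Regret

In general, sliders that never change mode are not enough. The next proof uses a slider at each dyadic scale and pays for their mode changes with the gains (8).

**Theorem 1.** Suppose that Assumption 1 holds and that the speed inside a zone is not limited. There is an absolute constant $C$ such that, for all $T\ge2$,
$$\Gamma(T)\le\mathcal R_*(T)\le C(1+\kappa)\big(1+\Gamma(T)\big)(\ln m+p\ln T)\ln^3T.$$

*Proof.* **Lower bound.** Fix $(f,h)$, $n$ and $L$ as in (2). On the $l$th block $[(l-1)L,lL)$ use the cost $f+\xi_lh$, where $\xi_1,\dots,\xi_n$ are independent fair signs.

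The mode $\sigma$ held just before the block is independent of $\xi_l$. Without a reset, the agent pays at least $LM_\sigma(f+\xi_lh)$ on the block. With a reset, it pays at least $LM(f+\xi_lh)+\kappa$. Average the smaller of these two bounds over the sign. If the first is the smaller for both signs, the average is at least $L(M(f)-H)$. Otherwise it is at least $L(M(f)-G(1))+\kappa/2$. Hence the expected total payment is at least
$$nL\Big(M(f)-\max\Big\{H,G(1)-\frac\kappa{2L}\Big\}\Big).$$

Let $\bar\xi$ be the average of the signs. Hölder's inequality gives
$$\mathbb E|\bar\xi|\ge\frac{(\mathbb E\bar\xi^2)^{3/2}}{(\mathbb E\bar\xi^4)^{1/2}}\ge\frac1{2\sqrt n}.$$
By symmetry and Jensen's inequality, the best fixed point has expected cost
$$nL\,\mathbb EM(f+\bar\xi h)=nL\big(M(f)-\mathbb EG(|\bar\xi|)\big)\le nL\Big(M(f)-G\Big(\frac1{2\sqrt n}\Big)\Big).$$
Some fixed sign sequence therefore forces at least the value in (2). Continuing it by its time average proves $\mathcal R_*(T)\ge\Gamma(T)$.

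**Upper bound, Step 1: sliders at every scale.** Put $\bar\Gamma:=1+\Gamma(T)$. Fix $n\ge1$ and $\rho\ge0$, and let
$$\rho':=\max\{\rho,\kappa n/(2T)\},\qquad L:=\kappa/(2\rho').$$
Then $nL\le T$. Since $\rho\le\rho'$, definition (2) gives, for every test pair,
$$G\Big(\frac1{2\sqrt n}\Big)-\max\{H,G(1)-\rho\}\le\frac{\Gamma(T)}{nL}<\frac{\bar\Gamma}T+\rho\,\frac{2\bar\Gamma}{\kappa n}.$$
By Lemma 1, every pair of points has a slider with
$$w=\frac1{6\sqrt n},\qquad\lambda=\frac{\bar\Gamma}T,\qquad\chi=\frac{2\bar\Gamma}{\kappa n}.\tag{11}$$

**Step 2: the controller.** Take $Q$ as in (10), and set
$$J:=\lceil\log_2T\rceil,\quad k:=\lceil72J\bar\Gamma\rceil,\quad\gamma:=\frac1{24J^2k},\quad\eta:=\frac\gamma{4+2\kappa}.$$
At time zero, draw a level $j$ uniformly from $\{0,\dots,J-1\}$. At level $j$, use the sliders (11) with $n=k^2/W_j^2$, so that $w=W_j/(6k)$. Operate them at
$$\omega^j_{ab}:=-\frac{j+1}{2JW_j}\big(e^j_{ab}-e^{j+1}_{ab}\big)\in[-1,1].$$
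Write $S:=\sum_{j<J}W_jS_j$, and note that $S\ge S_0$ and $W_JT\le1$.

**Step 3: the gain.** We have
$$\sum_{j<J}(j+1)(e^j-e^{j+1})=\sum_{j<J}e^j-Je^J.$$
Average the middle term of (3) over the level and the chains, and integrate it over time. By (8), the result is
$$-\gamma\sum_{j<J}\langle e^j\dot D\rangle+\gamma J\langle e^J\dot D\rangle\le-\gamma S+\tfrac43\gamma\eta S_0+\gamma J.\tag{12}$$

**Step 4: the fees of the sliders.** A slider changes mode only if $\sigma_+\ne\sigma_-$ and its setting equals $\tau$. For a Lipschitz function $\omega$ and a weight $\psi\ge0$, the area formula gives
$$\mathbb E_\tau\sum_{t:\,\omega(t)=\tau}\psi(t)=\frac12\int_0^T\psi|\dot\omega|\,dt.$$
Apply it with $\psi=\pi_a\pi_b$, using the independence of the chains from the slider draws. The expected slider fees at level $j$ are at most
$$\frac{\kappa\chi}2\langle|\dot\omega^j|\rangle=\frac{\bar\Gamma W_j^2}{k^2}\langle|\dot\omega^j|\rangle.$$
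Since $e^j-e^{j+1}=P^{j+1}-P^j$, we have $\langle|\dot\omega^j|\rangle\le(S_j+S_{j+1})/(2W_j)$. Averaging over the level bounds these fees by
$$\frac{\bar\Gamma}{2Jk^2}\sum_{j<J}W_j(S_j+S_{j+1})\le\frac\gamma6(3S+2W_JS_J)\le\frac\gamma2S+\frac\gamma3.\tag{13}$$

**Step 5: the total.** Add (7), (12), (13), the term $\lambda T=\bar\Gamma$, the remaining fees $\kappa(1+\eta S_0)$, and the net error $1$. This yields
$$\mathcal R^T\le\frac{\ln|Q|}\eta+\bar\Gamma+\kappa+3+\eta(2+\kappa)S_0-\frac\gamma2S.$$
The last two terms have a nonpositive sum. Finally, $1/\eta=\mathcal O((1+\kappa)J^3\bar\Gamma)$, and (10) completes the proof. ∎

**Remark 2.** The number of resets need not be small. On rapidly oscillating costs it can be proportional to $T$. The proof shows that the agent then earns enough, relative to every fixed decision, to pay for them.

### C. Constant Regret and Intermediate Rates

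Besides the model with resets, the next theorem covers a *traveling agent*. Such an agent cannot reset and pays no fees. Its output may follow any path in $\mathcal Y$ with $\|\dot y\|\le1$.

**Theorem 2.** Suppose that Assumption 1 holds, the zones are polytopes, and $\mathcal C=\{c^\top y:\|c\|\le1\}$.

1. If every edge of $\operatorname{conv}\mathcal Y$ contains a segment of $\mathcal Y$, then $\mathcal R_*(T)=\mathcal O(1)$. This is attained with $\|\dot y\|\le1$ by a controller that does not depend on $T$.
2. Otherwise $\mathcal R_*(T)=\Theta(\sqrt T)$.

If $\mathcal Y$ is connected, both statements also hold for the traveling agent.

*Proof.* **Upper bounds.** Let $Q$ consist of the vertices of $\operatorname{conv}\mathcal Y$, each with a mode whose zone contains it. It suffices to compete with $Q$.

Assume the edge condition. There are finitely many zones, so each edge $E$ contains a segment $[o_E-d_E,o_E+d_E]$ that lies in a single zone. For distinct vertices $a$ and $b$, consider the face whose relative interior contains $(a+b)/2$. This face contains $a$ and $b$. Its edge directions span its direction space, so $a-b=\sum_Et_Ed_E$, with the sum over its edges. Because the midpoint is relatively interior, it is a convex combination
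$$\frac{a+b}2=\sum_E\alpha_Eo_E+\sum_{v\in Q}\alpha_vv$$
in which every edge of the face has $\alpha_E>0$.

With probability $\alpha_E$ take
$$y_\pm=o_E\pm\frac{wt_E}{2\alpha_E}d_E,$$
and with probability $\alpha_v$ take $y_\pm=v$. For small $w>0$, the two points lie in one zone, and $\mathbb Ey_\pm=\frac{a+b}2\pm\frac w2(a-b)$. This is a $(w,0,0)$-slider. The case $a=b$ is trivial, and one $w$ serves all of the finitely many pairs. Lemma 3 gives constant regret.

Without the edge condition, let $z_+=z_-$ equal $a$ or $b$ with probability $1/2$ each. This is a $(w,w/2,0)$-slider. Taking $w=T^{-1/2}$ in (9) gives $\mathcal O(\sqrt T)$.

A traveling agent simulates these controllers with $\kappa=2m$. Any two points of the connected set $\mathcal Y$ are joined within it by a path of length at most $m$. After each simulated reset, the agent travels to the landing point and then retraces the simulated path at twice its speed. This is allowed because the simulated speed is at most $1/2$. If another reset occurs, the agent starts this procedure again. The two outputs differ for at most $2m$ time units per reset, so the simulated fees cover the extra cost.

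**Lower bounds.** Let the edge $E=[a,b]$ contain no segment of $\mathcal Y$. Then each zone meets $E$ in at most one point. Choose $f=c^\top y$ with $\|c\|\le1/2$ whose set of minimizers over $\operatorname{conv}\mathcal Y$ is $E$. Let $h=\varepsilon(b-a)^\top y$ for a small fixed $\varepsilon>0$.

If a zone meets $E$, the common point is the unique minimizer of $f$ on that polytope. It also minimizes $f\pm h$ there when $\varepsilon$ is small. Every other zone has $M_\sigma(f)>M(f)$. Hence $H=0$ for small $\varepsilon$. Evaluating at $a$ and $b$ gives $G(w)\ge w\varepsilon\|b-a\|^2/2$. With $L=\kappa/2$ and $n=\lfloor T/L\rfloor$, definition (2) yields $\Gamma(T)=\Omega(\sqrt T)$.

For the traveling agent, subtract a constant so that $\min_{\mathcal Y}f=0$. Let $X:=E\cap\mathcal Y$, and let $d_0$ be the least distance between two points of this finite set. Writing each point of a zone as a convex combination of the zone's vertices shows that $\operatorname{dist}(y,X)\le Kf(y)$ on $\mathcal Y$ for some constant $K$.

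Use the costs $f+\xi_lh$ on blocks of length $L=d_0/4$. Let $x\in X$ be nearest to the output at the start of a block. During the block, either $x$ is still nearest or $\operatorname{dist}(y,X)\ge d_0/4$. In both cases $\|y-x\|\le(4K/d_0)f(y)$. For small $\varepsilon$ it follows that
$$f(y)+\xi_lh(y)\ge\xi_lh(x).$$
The right side has mean zero, because $x$ is independent of $\xi_l$. The better of $a$ and $b$ has expected total cost
$$-\frac L2\big(h(b)-h(a)\big)\,\mathbb E\Big|\sum_l\xi_l\Big|,$$
so the regret is $\Omega(\sqrt T)$. ∎

We next consider a fixed cost $\varphi$ with a time-varying linear term. Up to additive constants, this includes the quadratic tracking costs simulated in [5]. Call $f$ a *tie* if $M(f)$ is attained in two different modes.

**Theorem 3.** Suppose that Assumption 1 holds for $\mathcal C=\{\varphi+c^\top y:\|c\|\le r\}$. Let $\nu\ge1$.

1. Suppose there are $k_1,s_0>0$ such that every tie $f\in\mathcal C$ has a minimizer $(\sigma,y_0)$ with the following property. For every unit vector $d$ and every $s\in(0,s_0]$, some $y\in\mathcal Y_\sigma$ satisfies
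$$|d^\top(y-y_0)|\ge s,\qquad f(\sigma,y)\le M(f)+k_1s^\nu.$$
Then $\mathcal R_*(T)=\mathcal O\big(T^{1/(1+\nu)}(\ln T)^{\nu/(1+\nu)}\big)$, and this is attained with $\|\dot y\|\le1$.

2. Suppose that some $f=\varphi+c^\top y$ with $\|c\|<r$ has two minimizers with different values of $d^\top y$, for a unit vector $d$. Suppose also that, for some $k_2>0$, each mode $\sigma$ attaining $M(f)$ has a point $y_\sigma$ with
$$f(\sigma,y)\ge M(f)+k_2|d^\top(y-y_\sigma)|^\nu\quad\text{on }\mathcal Y_\sigma.$$
Then $\mathcal R_*(T)=\Omega\big(T^{1/(1+\nu)}\big)$.

*Proof.* For part 1, every test pair has $h=\beta d^\top y$ with $\beta\ge0$ and $\|d\|=1$. Thus $|h|\le\beta$ and $G(w)\le w\beta$. Fix $w\le\min\{1,s_0/6\}$.

If one mode is optimal for both $f+wh$ and $f-wh$, concavity of its $M_\sigma$ gives $G(w)\le H$. Otherwise $f+t_0h$ is a tie for some $|t_0|\le w$. Apply the hypothesis to this tie with $s=6w$. Of the two points $y_0$ and $y$, use the one with smaller $h$ for $f+h$ and the other for $f-h$. Since $|t_0h|\le w\beta$, this gives
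$$H\ge\tfrac12\beta s-\tfrac12k_1s^\nu-2w\beta=w\beta-\tfrac12k_1(6w)^\nu.$$
In both cases $G(w)-H<k_1(6w)^\nu$. Lemma 1 supplies $(w/3,\,k_1(6w)^\nu,\,0)$-sliders. By (9) and (10), the regret is $\mathcal O(w^{-1}\ln T+w^\nu T)$. Take $w=(\ln T/T)^{1/(1+\nu)}$.

For part 2, use $h=\beta d^\top y$ with $\beta$ small. The two minimizers give $G(w)\ge k_3w\beta$ for a constant $k_3>0$. Modes that do not attain $M(f)$ do not affect $H$ when $\beta$ is small. Hence
$$H\le\sup_{s\ge0}(\beta s-k_2s^\nu).$$
This is $\mathcal O(\beta^{\nu/(\nu-1)})$ if $\nu>1$, and it is zero if $\nu=1$ and $\beta\le k_2$.

Take $L=\kappa/(2\beta)$, so that $G(1)\le\kappa/(2L)$, and take $n=\lfloor T/L\rfloor$. For $T\ge L$, definition (2) gives
$$\Gamma(T)\ge k_4\sqrt{\beta T}-TH$$
with a constant $k_4>0$. The choice $\beta=\varepsilon T^{-(\nu-1)/(\nu+1)}$, with a small fixed $\varepsilon$, proves the claim. ∎

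### D. Coupled Constraints and Event-Triggered Communication

We now return to the network.

**Assumption 2.** The graph $\mathcal G$ is undirected and connected, and some fixed point satisfies the coupled constraints at all times. Moreover, $\|g_i\|\le K_g$. Up to an additive constant, each component of $g_i(t,\cdot)$ belongs to a class $\mathcal D_i$ that contains $0$ and has the properties required of $\mathcal C_i$ in Assumption 1.

For $\Lambda\ge1$, let $\mathcal C_i^\Lambda:=(\mathcal C_i+\Lambda\mathcal D_i)/(1+\Lambda)$. This class also satisfies Assumption 1. Let $R_i>0$ be such that, for each $\Lambda\ge1$, agent $i$ has a local controller with regret at most $R_i$ on $\mathcal C_i^\Lambda$ over the horizon $T$. Put
$$R:=\sum_iR_i,\qquad\delta:=R\min\Big\{1,\frac R{NK_gT}\Big\},\qquad\mathcal S:=\{\mu\in\mathbb R^q_+:\|\mu\|_1\le1\}.$$

Time is divided into epochs $k=0,1,\dots$. At the start of epoch $k$, the agents set a common multiplier to $\mu=\mathbf0$ and restart their local controllers with fresh draws. Controller $i$ receives the cost
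$$\frac{f_i(t,\cdot)+2^k\mu^\top g_i(t,\cdot)}{1+2^k}.\tag{14}$$

Each agent computes $\bar g_i(t):=\mathbb Eg_i(t,z_i(t))$ from the law of its own operating point. After a communication instant $t^l$, the next one is
$$t^{l+1}:=\inf\Big\{t>t^l:\Big\|\int_{t^l}^t\bar g_i\,ds\Big\|\ge\frac\delta N\text{ for some }i\Big\}.\tag{15}$$
The triggering agent alerts the others. All agents then obtain $\Delta^l:=\sum_i\int_{t^l}^{t^{l+1}}\bar g_i\,dt$ and replace $\mu$ by $P_{\mathcal S}(\mu+\Delta^l/R)$. The epoch ends once a component of the sum of its vectors $\Delta^l$ reaches $6R$.

**Theorem 4.** Under Assumptions 1 and 2, the scheme (14)–(15) satisfies
$$\mathcal R^T\le3R,\qquad\mathcal F^T\le7\sqrt q\,R\Big(2+\log_2\Big(1+\frac{NT}R\Big)\Big).$$
Communication instants are at least $\delta/(NK_g)$ apart, so Zeno behavior is excluded.

*Proof.* The last claim follows from $\|\bar g_i\|\le K_g$. The multipliers and epochs depend only on expectations, so they are deterministic. The local regret bounds therefore apply to the costs (14).

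Count the last incomplete interval as one more update. Then $\|\Delta^l\|\le\delta$ and $\sum_l\|\Delta^l\|\le NK_gT$. Fix an epoch $k$, let $\mu^l$ be the multiplier on its interval $l$, and let $\mu^*\in\mathcal S$. Expanding $\|\mu^{l+1}-\mu^*\|^2$ and summing over the epoch gives
$$\sum_l(\mu^*-\mu^l)^\top\Delta^l\le\frac R2+\frac{\delta NK_gT}{2R}\le R.$$

Let $V_k:=\max_{\mu^*\in\mathcal S}\sum_l\mu^{*\top}\Delta^l$, the largest positive part of a component of the epoch's constraint integral. Let $\mathcal R_k$ be the regret of the epoch against $z^*$. Sum the local bounds, multiply by $1+2^k$, and use $\mu^\top\sum_ig_i(t,z_i^*)\le0$. Since fees are nonnegative,
$$\mathcal R_k+2^k(V_k-R)\le(1+2^k)R.$$
Thus $\mathcal R_k\le2^k(3R-V_k)$.

Let $K$ be the last epoch. Each earlier epoch has $V_k\ge6R$, and hence $\mathcal R_k\le-3\cdot2^kR$. Also $\mathcal R_K\le3\cdot2^KR$. Summing gives $\mathcal R^T\le3R$.

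If $K\ge1$, then $-NT\le\mathcal R_{K-1}\le-3\cdot2^{K-1}R$. In all cases, therefore, $K+1\le2+\log_2(1+NT/R)$. Finally, $V_k\le6R+\delta\le7R$ and $\mathcal F^T\le\sqrt q\sum_kV_k$. ∎

**Remark 3.** For the linear costs of Theorem 2 and affine constraints, one may take $\mathcal C_i^\Lambda=\mathcal C_i$. If all agents satisfy the edge condition, then $\mathcal R^T=\mathcal O(1)$ and $\mathcal F^T=\mathcal O(\ln T)$. With affine constraints, the upper bound of Theorem 3 is also uniform in $\Lambda$, provided its hypothesis holds for every $c\in\mathbb R^p$. Conversely, giving the agents independent signs in the proof of Theorem 1 shows that even a centralized controller has worst-case regret at least $\sum_i\Gamma_i(T)$.

**Remark 4.** The fit $\mathcal F^T$ concerns expected constraint values, and a single run may deviate from them. To limit the deviation, each agent can simulate $n$ independent copies of its whole run and follow the $l$th copy on the $l$th of $n$ equal subintervals. This adds at most $N\kappa n$ to the regret. By independence, the expected realized fit is then at most $\mathcal F^T+K_gT\sqrt{N/n}$.

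## V. EXAMPLES

In the first two examples, units are rescaled to meet Assumption 1.

**Example 1 (obstacles).** Consider a traveling agent with linear costs. The U-shaped region $[0,3]^2\setminus((1,2)\times(1,3])$ contains a segment of each edge of its convex hull, so its minimax regret is bounded. The L-shaped region $[0,2]^2\setminus(1,2]^2$ meets the edge from $(2,1)$ to $(1,2)$ only at the endpoints. Its minimax regret is $\Theta(\sqrt T)$.

**Example 2 (a generator).** Let the zones be $\{0\}$ and $[y_{\min},y_{\max}]$, with $0<y_{\min}<y_{\max}$. With purely linear costs, Theorem 2 gives constant regret despite the start-up fee.

Now add the running cost $\alpha_0+\alpha_2y^2$ in the second mode, with $\alpha_0,\alpha_2>0$. The only tie occurs at
$$c_0=-\min_{y_{\min}\le y\le y_{\max}}\Big(\frac{\alpha_0}y+\alpha_2y\Big).$$
Assume $|c_0|<r$, and put $y_0:=\sqrt{\alpha_0/\alpha_2}$. If $y_0\in[y_{\min},y_{\max}]$, the tied cost in the second mode is $\alpha_2(y-y_0)^2$. Both parts of Theorem 3 then apply with $\nu=2$, and the minimax regret is of order $T^{1/3}$ up to a logarithmic factor. Otherwise the tied cost grows linearly from an endpoint, so $\nu=1$ and the exponent is $1/2$.

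**Example 3 (a quantized actuator).** Let the zones be the points of the grid $\{0,\epsilon,2\epsilon,\dots,1\}$, with $\epsilon\ge1/T$, so that every change of output costs $\kappa$. Let the costs be $y^2/2-cy$ with $c\in[0,1]$. Then $H=0$ for every test pair.

The minimum of such a cost is $(d(c)^2-c^2)/2$, where $d(c)$ is the distance from $c$ to the grid. The function $d^2/2$ is $(\epsilon/2)$-Lipschitz and at most $\epsilon^2/8$. For $h=\beta y$ with $\beta\ge0$, it follows that
$$G(w)\le\tfrac12(w^2\beta^2+w\beta\epsilon),\qquad G(1)\ge\tfrac12\beta^2-\tfrac18\epsilon^2.$$
A positive value in (2) requires $LG(1)<\kappa$, because $G(1/(2\sqrt n))\le G(1)/2$.

- If $\beta\ge\epsilon$, then $L\beta^2\le8\kappa/3$, and the value is at most $\kappa/3+\epsilon\sqrt{\kappa T}/2$.
- If $\beta<\epsilon$, then $G(1)\le\epsilon^2$, and the value is at most $\sqrt n\,LG(1)/2\le\epsilon\sqrt{\kappa T}/2$.

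Conversely, take $c$ midway between two grid points, $\beta=\epsilon/2$ and $L=2\kappa/\epsilon^2$. Then $G(w)=w\epsilon^2/4$, and $\Gamma(T)\ge\frac\kappa4\sqrt{\lfloor T/L\rfloor}$.

By Theorem 1, $1+\mathcal R_*(T)$ has order $1+\epsilon\sqrt T$ up to polylogarithmic factors. In particular, the regret is polylogarithmic when $\epsilon\le T^{-1/2}$, although every movement incurs the full fee.

## VI. CONCLUSION

For agents with finitely many convex zones, randomized controllers and costs fixed in advance, the minimax regret is determined up to logarithms by a static comparison between the value of a weak hint and the value of adjusting after seeing the cost. For polytopic zones and linear costs, the edges of the convex hull decide exactly when constant regret is possible. The upper bounds extend to event-triggered networks whose coupled constraints are enforced in expectation. It remains open to remove the logarithms in Theorem 1, to find its analogue under a fixed speed limit, and to determine the optimal trade-off between regret and realized fit.
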